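# Verifying Affine Predicates on the Ball: Nearly Tight Small-Margin Bounds for Every Read-Once Parse Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllers are often tested in simulation against specifications that combine many predicates by conjunction and disjunction. Ghosh et al. bounded the number of simulations needed for verification, but their bound is the same for every way of combining the predicates. We determine how far it can be improved for each individual specification in the following setting. The predicates are affine on the $d$-dimensional unit ball, each occurs once, and every simulation returns all of them with independent Gaussian noise of variance $\sigma^2$. A simple recursion assigns an integer partition $k_1\ge k_2\ge\cdots$ to the parse tree. For a sufficiently small margin $\epsilon$, deciding safety takes

$$\frac{\sigma^2}{\epsilon^2}\,\max_m\,\min\Big\{d^2,\ dk_m,\ d\sqrt{mk_m}+mk_m^2\Big\}$$

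simulations, up to logarithmic factors. The lower bound holds for all adaptive randomized methods. The upper bound counts simulations and ignores computation.

## I. Introduction

Before a controller is deployed, one would like to know that it is safe in every environment it may meet. If the closed loop is available only through an expensive simulator, the main cost of finding out is the number of simulations. Safety requirements are logical formulas, so it is natural to ask which formulas are expensive.

Ghosh, Berkenkamp, Ranade, Qadeer and Kapoor [1] model each predicate by a Gaussian process and pass confidence bounds through the min/max parse tree of the specification. Later work exploits Boolean connectives in falsification [2] and composite structure in Bayesian optimization [3]. The guarantee in [1] depends on the total information gain of the predicates and does not depend on the tree.

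Lower bounds for kernelized optimization [4], [5] do not settle whether this guarantee is tight, because a verdict can be much cheaper than a minimizer. For one linear function on the ball with unit noise, the optimal value can be estimated with $O(d/\epsilon^2)$ queries, while locating an approximate optimizer takes order $d^2/\epsilon^2$; see Maiti, Xu and Jamieson [6]. Value estimation for one linear function on other domains is studied in [7].

Closest to our problem is the work of Gangrade, Gopalan, Saligrama and Scott [8]. They test the feasibility of an unknown linear program, which corresponds to a tree with a single max node. Their test works on general domains, adapts to the margin, and uses $\tilde O(d^2/\epsilon^2)$ queries. Their lower bound has order $d/\epsilon^2$.

In this paper we treat every read-once tree, for affine predicates on the ball with independent Gaussian noise. Our contributions are:

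- A combinatorial invariant of the tree, its *shape*, and a verifier whose number of simulations is an explicit function of the shape.
- A lower bound for every tree that matches up to logarithmic factors when the margin is small. It shows that simultaneously observed requirements can be polynomially harder to verify together than any one of them is alone.

## II. Problem Statement

The environment $w$ ranges over the Euclidean unit ball $\mathbb W\subset\mathbb R^d$. There are $q$ unknown predicates

$$\mu_i(w)=b_i+\langle\theta_i,w\rangle,\qquad b_i^2+\|\theta_i\|^2\le B^2 .$$

This is the norm assumption of [1] for the kernel $1+\langle w,w'\rangle$. It covers linear state constraints on a linear closed loop with an energy-bounded disturbance. We write $\mu(w)=b+\Theta w$.

The specification is $\varphi(w)=\mathcal T(\mu_1(w),\dots,\mu_q(w))$, where $\mathcal T$ is a known tree of min nodes (conjunctions) and max nodes (disjunctions). The tree is *read-once*: each leaf carries its own predicate. Negations are absorbed into the predicates.

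A simulation at $w$ returns $\mu(w)$ plus fresh $\mathcal N(0,\sigma^2I_q)$ noise. Let $\varphi^*=\min_{\mathbb W}\varphi$. A *verifier* chooses its simulations adaptively and may randomize. It must answer "safe" with probability at least $2/3$ if $\varphi^*\ge\epsilon$, and "unsafe" with probability at least $2/3$ if $\varphi^*\le-\epsilon$. It need not return a counterexample. We denote by $N(\mathcal T)$ the smallest worst-case number of simulations of a verifier.

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences.

## III. Background

### A. Safety Specifications

A *clause* is a set of leaves reached from the root by following all children at max nodes and one child at min nodes. Then $\mathcal T(y)=\min_K\max_{i\in K}y_i$, where $K$ ranges over the clauses. Let $\Delta_K$ be the set of probability vectors supported in $K$. The minimax theorem, applied to each clause, gives

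$$\varphi^*=\min_K\max_{\lambda\in\Delta_K}\Big(\langle b,\lambda\rangle-\sqrt{Q(\lambda)}\Big),\qquad Q(\lambda)=\|\Theta^\top\lambda\|^2. \tag{1}$$

### B. Gaussian Measurements

For a unit vector $v$, to *measure $\Theta v$ at level $\tau$* is to obtain $\Theta v+\mathcal N(0,\tau^2I_q)$. This takes at most $\sigma^2/\tau^2+2$ simulations: average half-differences of simulations at $v$ and $-v$, and add artificial noise if necessary. Matrices are measured column by column.

### C. Bayesian Optimization

The convergence theorem of [1] verifies a system by first finding an $\epsilon$-minimizer of $\varphi$. For $q$ independent affine models, the information gain has order $qd$ up to logarithms. With $B=\sigma=1$, the resulting bound is $\tilde O((q^2d^2+q^3d)/\epsilon^2)$ for every tree.

## IV. The Shape of a Specification

In this section we define the invariant, describe the verifier and state the bounds.

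**Definition 1 (Shape).** The shape of a tree is a nonincreasing list $(k_1,k_2,\dots)$ of positive integers.

- A leaf has shape $(1)$.
- At a max node, add the children's lists entry by entry, padding with zeros.
- At a min node, merge the children's lists and sort the result.

**Example 1.** The formula $(\mu_1\vee\mu_2)\to(\mu_3\vee\mu_4)$ from [1] has the tree $\max(\min(-\mu_1,-\mu_2),\max(\mu_3,\mu_4))$. Its shape is $(1,1)+(2)=(3,1)$.

The shape is the series-parallel case of the partition that Greene associates with a partial order [9]. The leaves fill its Young diagram in such a way that a clause uses each column at most once (Lemma 1).

The verifier estimates $\sqrt Q$ at all the vectors in (1) without learning $\Theta$. Let $\Lambda$ be the finite set obtained by rounding the entries of these vectors down to multiples of $\epsilon/(8qB)$.

**Algorithm 1** (for $k_1\le d$).

1. Estimate $b$ from simulations at $w=0$. Set $D=\Lambda$ and $\rho=B$.
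2. While $\rho\ge\epsilon/4$:
   - Compute estimates $\hat Q$ on $D$ with error at most $\epsilon\rho/32$ (Lemma 5).
   - For every $\lambda\in D$ with $\hat Q(\lambda)>\rho^2/8$, record $\hat Q(\lambda)^{1/2}$ and remove $\lambda$ from $D$.
   - Halve $\rho$.
3. Record $0$ for the remaining vectors. Evaluate (1) using the rounded vectors and recorded values, and answer according to its sign.

Step 2 uses chaining. It describes each $\lambda$ by about $u$ coordinates, for $u=1,2,4,\dots$. Passing from $u$ to $2u$ changes only leaves in rows longer than $u$. If $u$ is small, random simulations estimate the change in $Q$ cheaply. If there are few such leaves, it is cheaper to aim simulations at their estimated gradients.

### A. Theoretical Results

Let $\bar k=\min(k_1,d)$ and $L=\log(4dqB/\epsilon)$, and define

$$\Phi(\mathcal T,d)=\max_m\,\min\Big\{d^2,\ dk_m,\ d\sqrt{mk_m}+mk_m^2\Big\}.$$

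**Theorem 1.** *In the setting of Section II, let $\mathcal T$ be any read-once tree and let $0<\epsilon\le\min(\sigma,B)$. Then*

$$N(\mathcal T)\le CL^6\,\frac{\sigma^2}{\epsilon^2}\,\Phi(\mathcal T,d).$$

*If also $\epsilon\le cB/\big(\sqrt{\bar k}\log(2\bar k)\big)$, then*

$$N(\mathcal T)\ge\frac{c}{\log^4(2\bar k)}\,\frac{\sigma^2}{\epsilon^2}\,\Phi(\mathcal T,d).$$

The lower bound places one hard linear program in each row of a rectangle inside the diagram. Each program lives in its own hidden subspace. A simulation reports on all programs at once, but it cannot be aimed well at all of them.

The same proof measures the benefit of active testing.

**Corollary 1.** *For verifiers that choose all their (possibly random) environments in advance, both bounds of Theorem 1 hold, under the same assumptions, with $\Phi$ replaced by $d\bar k$.*

Proofs are in the appendix.

## V. Evaluation

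We evaluate $\Phi$ on common forms of specification. The table assumes $k\le d$ and omits constant factors. The remarks below it assume the small margins of Theorem 1 and ignore logarithms.

| Specification | Shape | $\Phi$ |
|---|---|---|
| Conjunction of any number of predicates | $(1,\dots,1)$ | $d$ |
| $k-1$ assumptions imply a conjunction of guarantees | $(k,1,\dots,1)$ | $d\sqrt k+k^2$ |
| AND of $m$ ORs, each of $k$ predicates | $m$ rows of length $k$ | $\min\{dk,\ d\sqrt{mk}+mk^2\}$ |
| OR of $k$ ANDs, each of $m$ predicates | $m$ rows of length $k$ | $\min\{dk,\ d\sqrt{mk}+mk^2\}$ |
| Complete alternating binary tree of even depth, $k^2$ leaves | $k$ rows of length $k$ | $dk$ |

Additional guarantees are free if they share their assumptions, but they can be costly otherwise. For $k=\sqrt d$, one requirement of width $k$ has $\Phi\asymp d^{5/4}$. A conjunction of $\sqrt d$ such requirements has $\Phi\asymp d^{3/2}$, and further requirements are again free.

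By Corollary 1, active testing saves a factor $d\bar k/\Phi$. For a rectangular shape this saving disappears once $m\ge\min(k,d/k)$. In particular, it is absent for the balanced trees in the last row.

Finally, $\bar k^2\le\Phi\le d\bar k$. The cost therefore reaches order $d^2$ exactly when some clause has at least order $d$ leaves.

## VI. Conclusion

For read-once specifications of affine predicates on the ball, with independent Gaussian noise and small margins, the shape of the parse tree determines the number of simulations up to logarithmic factors. We leave open the cases of repeated predicates, larger margins and nonlinear kernels, as well as the exact logarithms.

## Appendix: Proofs

### A. The Diagram

Two leaves *meet* at their lowest common ancestor.

**Lemma 1.** *The leaves can be arranged in left-aligned rows of lengths $k_1,k_2,\dots$ so that two leaves in one row meet at a max node, and two leaves in one column meet at a min node.*

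*Proof.* Use induction on the tree. At a min node, stack the rows of all the children in order of length. The rows are unchanged, and column $j$ is the union of the children's $j$th columns. At a max node, do the same with rows and columns exchanged. ∎

Fix this arrangement, and let $S_u$ be the set of leaves in rows longer than $u$. Two leaves of a clause meet at a max node, so they lie in different columns. Hence

$$\text{every clause has at most } u \text{ leaves outside } S_u. \tag{2}$$

**Lemma 2.** *Let $R$ be a top-left rectangle of the diagram. The leaves outside $R$ can be given constant values $\pm\epsilon$ with the following effect. If all values in some row of $R$ are at most $-\epsilon$, then $\mathcal T\le-\epsilon$. If all values in some column of $R$ are at least $\epsilon$, then $\mathcal T\ge\epsilon$.*

*Proof.* For a leaf outside $R$, take its lowest ancestor with a descendant in $R$. Assign $-\epsilon$ if this ancestor is a max node, and $\epsilon$ otherwise.

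Suppose row $\alpha$ of $R$ is at most $-\epsilon$. We show by upward induction that so is every node with a descendant in this row. This is immediate at a min node.

Consider a max node with a descendant $j$ in row $\alpha$. Its children without descendants in $R$ have value $-\epsilon$. Take a child with a descendant $i\in R$, and let $i'$ be the leaf of row $\alpha$ in the column of $i$. It suffices to show that $i'$ lies below the same child. If $i'$ were below another child, then $i$ and $i'$ would meet at a max node, contrary to Lemma 1. If $i'$ were not below the node at all, it would meet $i$ and $j$ at the same node, which would be both a min node and a max node.

The argument for columns is symmetric. ∎

### B. Upper Bound

We use two estimators. The first is a non-adaptive norm estimator (compare [6]). The second is a noisy version of the range-finding step of randomized linear algebra [10]. In both, $0<\delta\le\min(\rho,\sigma)$, and the design does not depend on the vectors at which the estimate is wanted.

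**Lemma 3.** *For $t\ge1$ there is a non-adaptive design with at most $Ctd\sigma^2/\delta^2$ simulations with the following property. For each fixed $\lambda$ with $\|\lambda\|\le1$ and $Q(\lambda)\le\rho^2$, it estimates $Q(\lambda)$ within $\delta\rho$, except with probability $e^{-t}$.*

*Proof.* It suffices to give an unbiased estimator with variance at most $\delta^2\rho^2/4$ and cost $Cd\sigma^2/\delta^2$, and then to take the median of $\lceil Ct\rceil$ copies.

If $\rho\ge\delta\sqrt d$, measure $\Theta$ twice at level $\delta/4$, obtaining $Z$ and $Z'$. The estimator $\langle Z^\top\lambda,Z'^\top\lambda\rangle$ has variance at most $\delta^2\rho^2/8+\delta^4d/256$, which is small enough.

Otherwise draw $M=\lceil24\rho^2/\delta^2\rceil\le25d$ uniform sign vectors $\xi$. For each, measure $\Theta\xi/\sqrt d$ twice at level $\rho/\sqrt d$. This gives two estimates of $X=\lambda^\top\Theta\xi$ with independent errors of variance at most $\rho^2$. Their product has mean $Q(\lambda)$ and second moment at most $\mathbb E(X^2+\rho^2)^2\le6\rho^4$. Average the $M$ products. The cost is at most $2M(d\sigma^2/\rho^2+2)\le Cd\sigma^2/\delta^2$. ∎

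**Lemma 4.** *Let $1\le u\le d$ and $\beta\ge1$, and let $S$ be a set of $s\ge1$ leaves. There is a two-round design with at most $C\beta(d\sqrt s+us)\sigma^2/\delta^2$ simulations with the following property. For each fixed pair $x,y$ with*

$$\|x\|\le2,\qquad\|y\|^2\le2/u,\qquad\operatorname{supp}y\subseteq S,\qquad Q(x),Q(y)\le4\rho^2,$$

*it estimates $\langle\Theta^\top x,\Theta^\top y\rangle$ within $\delta\rho$, except with probability $5e^{-\beta u}$.*

*Proof.* Put $n_0=C_1\beta(d\sqrt s+us)\sigma^2/\delta^2$, $\tau^2=d\sigma^2/n_0$ and $\eta^2=s\sigma^2/n_0$. First measure $Z=\Theta+\tau G$. Let the columns of $V$ be an orthonormal basis for the span of the rows of $Z$ indexed by $S$. Then measure $Y=\Theta V+\eta H$. Here $G$ is standard Gaussian, and so is $H$ given $G$. The cost is at most $2n_0+4d$.

Since $Z^\top y$ lies in the range of $V$, the estimate $x^\top YV^\top Z^\top y$ has error

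$$\tau\langle\Theta^\top x,G^\top y\rangle+\eta\,x^\top HV^\top Z^\top y .$$

The first term is centered Gaussian with standard deviation at most $2\rho\tau\sqrt{2/u}$. Given $G$, the second is centered Gaussian with standard deviation at most $2\eta(2\rho+\tau\|G^\top y\|)$. Except with probability $e^{-\beta u}$,

$$\|G^\top y\|\le\|y\|\big(\sqrt d+\sqrt{2\beta u}\big)\le C\sqrt{\beta d/u}.$$

By Gaussian tail bounds, except with probability $5e^{-\beta u}$ the error is at most

$$C\big(\rho\tau\sqrt\beta+\rho\eta\sqrt{\beta u}+\beta\eta\tau\sqrt d\big).$$

For large $C_1$ this is at most $\delta\rho$. ∎

**Lemma 5.** *Let $k_1\le d$ and $\rho\ge\epsilon/4$, and let $D\subseteq\Lambda$ be a known set on which $Q\le\rho^2$. With $CL^5\Phi\sigma^2/\epsilon^2$ simulations one can estimate $Q$ on all of $D$ within $\epsilon\rho/32$, except with probability $1/(20L)$.*

*Proof.* For $u=1,2,4,\dots$, the *$u$-signature* of $\lambda$ consists of its restriction to the complement of $S_u$, together with the positions and values of its $\min(u,q)$ largest entries. Ties are broken by index. Signatures have three properties.

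- By (2), there are at most $e^{CuL}$ different $u$-signatures.
- The $2u$-signature determines the $u$-signature. For $u\ge k_1$, the $u$-signature determines $\lambda$.
- Two vectors with the same $u$-signature differ by a vector $y$ supported in $S_u$, with $\|y\|_\infty\le1/u$ and $\|y\|_1\le2$. Hence $\|y\|^2\le2/u$.

Choose a representative *in $D$* for each signature that occurs in $D$. Let $\lambda^{(u)}$ be the representative of the $u$-signature of $\lambda$. Then

$$Q(\lambda)=Q(\lambda^{(1)})+\sum_{u=1,2,4,\dots;\ u<k_1}\big[Q(\lambda^{(2u)})-Q(\lambda^{(u)})\big].$$

There are $O(L)$ terms, so it suffices to estimate each within $2\delta\rho$, where $\delta=c\epsilon/L$. Lemma 3 with $t=CL$ handles the first term at cost $CLd\sigma^2/\delta^2$. Note that $d\le\Phi$.

As $\lambda$ varies, at most $e^{CuL}$ pairs occur in the $u$th bracket. We can estimate them all by Lemma 3 with $t=CuL$. Alternatively, the bracket equals $\langle\Theta^\top x,\Theta^\top y\rangle$ with $x=\lambda^{(2u)}+\lambda^{(u)}$ and $y=\lambda^{(2u)}-\lambda^{(u)}$, so Lemma 4 applies with $S=S_u$ and $\beta=CL$. For large constants, a union bound over all pairs and terms gives the required probability. With $s=|S_u|$, the cheaper option costs at most

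$$CL\,\frac{\sigma^2}{\delta^2}\,\min\{du,\ d\sqrt s+us\}.$$

Let $m$ maximize $mk_m$ among the rows longer than $u$. Then $u<k_m\le d$ and $s\le mk_m\sum_{j\le q}1/j\le Lmk_m$. The minimum above is therefore at most $L\Phi$. Summing over $u$ proves the lemma. ∎

*Proof of Theorem 1, upper bound.* Estimate every $b_i$ within $\epsilon/4$, with total failure probability at most $1/6$. This takes $CL\sigma^2/\epsilon^2$ simulations.

If $k_1>d$, then $\Phi=d^2$. Measure $\Theta$ at level $c\epsilon/\sqrt{d+L}$, at cost at most $CLd^2\sigma^2/\epsilon^2$. With probability at least $5/6$, every row is accurate to $\epsilon/2$. The plug-in estimate of $\varphi^*$ then has error at most $3\epsilon/4$.

If $k_1\le d$, run Algorithm 1 with fresh simulations in each of its at most $3L$ phases. Initially $Q\le B^2$ on $\Lambda$. Since $\epsilon\rho/32\le\rho^2/8$, a vector that survives a successful phase has $Q\le\rho^2/4$, as the next phase requires.

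A value recorded in step 2 differs from $\sqrt Q$ by at most $(\epsilon\rho/32)/(\rho/\sqrt8)<\epsilon/4$. A zero recorded in step 3 also has error below $\epsilon/4$. Rounding changes the objective in (1) by at most $\epsilon/4$, since that objective is $2B$-Lipschitz in $\ell_1$. So with probability at least $1-1/6-3/20>2/3$, the total error is at most $3\epsilon/4$ and the answer is correct. ∎

### C. A Hard Linear Program

We use three published facts.

- **(F1)** [11], [12]. For each $\ell\ge1$ there are probability measures $\pi_0,\pi_1$ on $[-1,1]$ with equal moments up to order $\ell$ and $\int|t|\,d\pi_1-\int|t|\,d\pi_0\ge c/\ell$.
- **(F2)** [14]. Suppose $\big|\|Az\|^2-\|z\|^2\big|\le\|z\|^2/3$ for all $2s$-sparse $z$. Then every $s$-sparse $z$ minimizes $\|z'\|_1$ subject to $Az'=Az$.
- **(F3)** [15]. Real martingale differences satisfy $\|\sum_iX_i\|_{L^r}^2\le(r-1)\sum_i\|X_i\|_{L^r}^2$ for $r\ge2$.

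Moment matching is the classical source of lower bounds for $\ell_1$ norms; see [7] for adaptive queries on the cube. On the ball it does not suffice, because the verifier can measure a few coordinates very precisely. We therefore add noise that is sparse in a pair of bases, as in [13]. A linear program sees through this noise, but a verifier with a small budget does not.

For a matrix $A$, put $\|x\|_A=\max\{\langle x,v\rangle:\|A^\top v\|_\infty\le1\}$.

**Lemma 6.** *For every sufficiently large $k$ there are a matrix $A=[I\ \ O]$ with $O\in\mathbb R^{k\times k}$ orthogonal, a number $h\ge ck$, and laws $\nu_0,\nu_1$ on $\{x\in\mathbb R^k:\|x\|\le C\sqrt k\}$ such that the following hold with $\zeta=c/\log k$ and $E_0=ck/\log^2k$.*

*(a) Under $\nu_1$ we have $\|x\|_A\ge h$. Under $\nu_0$ we have $\|x\|_A\le(1-8\zeta)h$.*

*(b) Suppose a procedure adaptively chooses $v_1,\dots,v_n$, always with $\sum_t\|v_t\|^2\le E_0$, and observes $y_t=\langle x,v_t\rangle+\mathcal N(0,1)$. Then its acceptance probabilities under $\nu_0$ and $\nu_1$ differ by at most $0.05$.*

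*Proof.* **Construction.** A Haar-random $O$ satisfies $\Pr(|\langle v,Ov'\rangle|>t)\le2e^{-kt^2/2}$ for fixed unit vectors $v,v'$. Take a union bound over entries, and over supports and $1/4$-nets. For a small absolute constant $p>0$, this yields an $O$ with two properties:

- All entries are at most $\kappa=C\sqrt{\log(k)/k}$ in absolute value.
- All submatrices with at most $8pk$ rows and at most $8pk$ columns have norm at most $1/3$.

By linear programming duality and (F2), $\|Az\|_A=\|z\|_1$ whenever $z$ has at most $4pk$ nonzero entries.

Take $\pi_0,\pi_1$ from (F1) with $\ell=\lceil2\log_2k\rceil$. If $\psi$ is entire and $|\psi|\le M$ on the disc of radius 2, Cauchy's estimates give

$$\Big|\int\psi\,d\pi_1-\int\psi\,d\pi_0\Big|\le2M2^{-\ell}\le2M/k^2. \tag{3}$$

Let $F$ contain each $i\in\{1,\dots,2k\}$ independently with probability $p$. Let $g\in\mathbb R^{2k}$ have independent standard normal entries on $F$ and zeros elsewhere. Independently, let $a\in\mathbb R^k$ have its first $\lfloor pk\rfloor$ entries drawn i.i.d. from $\pi_0$, or i.i.d. from $\pi_1$, and zeros elsewhere. Put $x=a+Ag$.

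**The value.** With probability tending to one, $z=g+(a,0)$ is $4pk$-sparse, and then $\|x\|_A=\|z\|_1$. The sum $\|z\|_1$ has mean of order $k$ and variance $O(k)$. For $j\le pk$,

$$\mathbb E|z_j|=(1-p)\,\mathbb E|a_j|+p\,\mathbb E\,\psi_0(a_j),\qquad\psi_0(t)=\int|s|\,\frac{e^{-(s-t)^2/2}}{\sqrt{2\pi}}\,ds .$$

The function $\psi_0$ is entire. By (F1) and (3), the two means of $\|z\|_1$ differ by at least $ck/\log k$. Let $h$ lie two thirds of the way from the smaller mean to the larger. By Chebyshev's and Markov's inequalities, (a) and $\|x\|\le C\sqrt k$ hold with probability at least $0.99$ under each law.

Define $\nu_0,\nu_1$ by conditioning on these events. It suffices to prove (b) for the unconditioned laws, with the bound $0.02$, and for deterministic procedures.

**The posterior of $F$.** Let $V=V(y)$ be the matrix with rows $v_t^\top$, and let $A_i$ be the columns of $A$. Integrating out $g$ at each fixed $y$ gives the density

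$$f(y\mid a,F)=\frac{\exp\big(-\tfrac12(y-Va)^\top\Sigma_F^{-1}(y-Va)\big)}{\sqrt{(2\pi)^n\det\Sigma_F}},\qquad\Sigma_F=I+\sum_{i\in F}VA_iA_i^\top V^\top. \tag{4}$$

This calculation is pointwise in $y$, so adaptivity does not affect it. Define

$$J_i=(VA_i)^\top\Sigma_{F\setminus\{i\}}^{-1}VA_i=\min_{\operatorname{supp}z\subseteq F\setminus\{i\}}\big(\|z\|^2+\|V(A_i-Az)\|^2\big). \tag{5}$$

The second equality is the ridge regression identity.

Adding $i$ to $F\setminus\{i\}$ multiplies the determinant in (4) by $1+J_i$ and does not decrease the numerator. Hence $p_i=\Pr(i\in F\mid y,a,F\setminus\{i\})$ satisfies

$$1/p_i\le\sqrt{1+J_i}\,/\,p. \tag{6}$$

**All $J_i$ are bounded.** Fix $y$ and $a$, and take $L^r$ norms under the posterior of $F$, with $r=\lceil\log(2k)\rceil$. Put $P=\max_i\|1/p_i\|_{L^{2r}}$, so that $1\le P<\infty$.

Let $\tilde p_i$ be the posterior probability of $i\in F$ given $F\cap\{1,\dots,i-1\}$. It is a conditional expectation of $p_i$, so Jensen's inequality gives $\|1/\tilde p_i\|_{L^{2r}}\le P$. The variables

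$$\xi_i=\mathbf 1[i\in F]/\tilde p_i-1$$

are martingale differences with $|\xi_i|\le1/\tilde p_i$.

Fix $j$. Expand $A_j=\sum_io_iA_i$ in the orthonormal basis formed by the half of $A$ that does not contain column $j$. Then $\sum_io_i^2=1$ and $|o_i|\le\kappa$. Set $z_i=o_i(1+\xi_i)$ on that half and $z_i=0$ elsewhere. This vector is admissible in (5), so

$$J_j\le\sum_i\frac{o_i^2}{\tilde p_i}+\sum_i\frac{o_i^2\xi_i}{\tilde p_i}+\sum_t\Big(\sum_io_i\xi_i\langle v_t,A_i\rangle\Big)^2.$$

Apply (F3) with exponent $r$ to the second sum, and with exponent $2r$ to each inner sum of the third. This gives

$$\|J_j\|_{L^r}\le P+\big(\sqrt r\,\kappa+2r\kappa^2E_0\big)P^2\le P+\tfrac12p^2P^2,$$

provided that $k$ is large and the constant in $E_0$ is small. On the other hand, (6) gives $p^2P^2\le1+\max_j\|J_j\|_{L^r}$.

Together these imply $p^2P^2/2\le1+P\le2P$. So $P\le4/p^2$ and $\|J_j\|_{L^r}\le12/p^2$. It follows that

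$$\mathbb E\big[\max_jJ_j\mid y,a\big]\le(2k)^{1/r}\cdot12/p^2\le12e/p^2 .$$

With $J_0=1200e/p^2$, the event $\mathcal G=\{\max_{j\ge1}J_j\le J_0\}$ therefore has probability at least $0.99$ for every $a$. This event is determined by $(y,F)$.

**Indistinguishability.** Let $\psi(a)=\Pr(\text{accept and }\mathcal G\mid a)$. For real $s$ and $j\le k$, (4) gives

$$|f(y\mid a+\mathrm is\,e_j,F)|=f(y\mid a,F)\,\exp\big(\tfrac12s^2(Ve_j)^\top\Sigma_F^{-1}Ve_j\big).$$

Since $e_j=A_j$ and $\Sigma_F\succeq\Sigma_{F\setminus\{j\}}$, the last factor is at most $e^{s^2J_0/2}$ on $\mathcal G$. Thus, as a function of the single coordinate $a_j$, the integrand defining $\psi$ is entire and has locally bounded $L^1$ norm. By Cauchy's formula and Fubini's theorem, $\psi$ is entire in $a_j$. It is bounded by $e^{2J_0}$ on the disc of radius 2.

Change the law of the entries of $a$ from $\pi_0$ to $\pi_1$ one at a time. By (3), $\mathbb E\psi$ changes by at most $2e^{2J_0}/k$ in total. Under either law, the acceptance probability lies in $[\mathbb E\psi,\ \mathbb E\psi+0.01]$. For large $k$ the two acceptance probabilities therefore differ by at most $0.02$. ∎

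### D. Lower Bound

The last lemma limits how quickly queries can align with a hidden subspace, in the spirit of [16].

**Lemma 7.** *Let $U\in\mathbb R^{d\times s}$ be standard Gaussian. Suppose $w_1,\dots,w_n$ are chosen adaptively in the unit ball, with observations $\omega U^\top w_t+\mathcal N(0,I_s)$. Then, for every $t$,*

$$\mathbb E\|U^\top w_t\|^2\le C\big(s+\min\{d,\omega^2n\}\big).$$

*Proof.* The standard bound $\mathbb E\|U\|^2\le C(s+d)$ gives one half of the claim.

Given the history before the $t$th observation, the columns of $U$ are independent Gaussians. They have a mean matrix $\bar U$ and a common covariance $\Sigma=(I+\omega^2\sum_{t'<t}w_{t'}w_{t'}^\top)^{-1}$. Hence $\mathbb E\|U^\top w_t\|^2\le s+\mathbb E\|\bar U\|^2$ and $\operatorname{tr}(I-\Sigma)\le\omega^2n$.

For a fixed unit vector $z$, the vector $Uz$ is standard Gaussian, and its conditional law is $\mathcal N(\bar Uz,\Sigma)$. Therefore

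$$2^{d/2}=\mathbb Ee^{\|Uz\|^2/4}\ge\mathbb E\Big[\det(I-\Sigma/2)^{-1/2}e^{\|\bar Uz\|^2/4}\Big]\ge2^{d/2}e^{-\omega^2n/2}\,\mathbb Ee^{\|\bar Uz\|^2/4}.$$

Sum over a $1/2$-net of at most $5^s$ unit vectors and apply Jensen's inequality. This gives $\mathbb E\|\bar U\|^2\le16(s\log5+\omega^2n/2)$. ∎

*Proof of Theorem 1, lower bound.* Take a verifier with $n$ simulations. Let $m^*$ attain the maximum in $\Phi$, and put $k=\lfloor\min(k_{m^*},d)/32\rfloor$.

**Bounded $k$.** If $k$ is below a sufficiently large absolute constant, then $\Phi\le Cd$. Apply Lemma 2 to the $1\times1$ rectangle. When the free predicate is the constant $\epsilon$, the system is safe, and some coordinate $j$ has $\mathbb E\sum_tw_{t,j}^2\le n/d$. The predicate $\epsilon-2\epsilon w_j$ makes the system unsafe. The Kullback–Leibler divergence between the two transcripts is at most $2n\epsilon^2/(d\sigma^2)$. Pinsker's inequality gives $n\ge d\sigma^2/(9\epsilon^2)$.

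**The instance.** Now let $k$ be large and $m=\min(m^*,k)$. Then

$$\min\{dk,\ d\sqrt{mk}+mk^2\}\ge c\,\Phi, \tag{7}$$

and the diagram contains a rectangle with $m$ rows and $4k+1+m$ columns. Fix the other leaves by Lemma 2.

Write $w=(w',w'')\in\mathbb R^{d'}\times\mathbb R^m$, where $d'=d-m\ge d/2\ge16k$. Let $U=[U_1\cdots U_m]$ be standard Gaussian with blocks of size $d'\times k$. For a large constant $C_0$, define

$$v_\alpha(w)=4\sqrt{k/d'}\;U_\alpha^\top w',\qquad t_\alpha(w)=C_0\sqrt k\,\big(\tfrac45-w''_\alpha\big).$$

Take $A,h,\zeta$ from Lemma 6, and independent vectors $x_1,\dots,x_m$, each drawn from $\nu_0$ or $\nu_1$. Row $\alpha$ carries $\epsilon/\zeta$ times the following functions:

- In $4k$ *box columns*: $\pm\langle A_i,v_\alpha\rangle-1+t_\alpha-\zeta$.
- In one *objective column*: $1-\langle x_\alpha,v_\alpha\rangle/h+t_\alpha-\zeta$.
- In $m$ *guard columns*: $t_\alpha-\zeta$, except that guard column $\alpha$ carries $-t_\alpha-\zeta$.

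Call $U$ *good* if all singular values of all its blocks lie in $[\sqrt{d'}/2,\ 3\sqrt{d'}/2]$. By the standard Gaussian singular value bound, this fails with probability at most $2me^{-d'/32}\le0.01$.

For good $U$, we have $\|v_\alpha\|\le6\sqrt k$ on the ball, and every $v$ with $\|v\|\le\sqrt k$ equals $v_\alpha$ at some $w'$ with $\|w'\|\le1/2$. All predicates then have norm at most $C\epsilon\sqrt k\log k\le B$. For other $U$ we still run the verifier but assume nothing about its answer.

**Unsafe instances.** Let $U$ be good and $x_\alpha\sim\nu_1$. Choose $v$ with $\|A^\top v\|_\infty\le1$ and $\langle x_\alpha,v\rangle\ge h$. Then $\|v\|\le\sqrt k$. Realize it with $\|w'\|\le1/2$, and take $w''=\frac45e_\alpha$. This point lies in the ball and has $t_\alpha=0$, so all of row $\alpha$ is at most $-\epsilon$ there. By Lemma 2, $\varphi^*\le-\epsilon$.

**Safe instances.** Let $U$ be good and let every $x_\alpha\sim\nu_0$. Given $w$, let $\alpha$ maximize $w''_\alpha$. Each $\beta\ne\alpha$ has $w''_\beta\le1/\sqrt2$, so $t_\beta\ge C_0\sqrt k/11$. For large $C_0$, every entry of row $\beta$ outside guard column $\beta$ is then at least $\epsilon$.

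If $t_\alpha\le-2\zeta$, all of guard column $\alpha$ is at least $\epsilon$. If $t_\alpha>-2\zeta$, some box or objective entry of row $\alpha$ is at least $\epsilon$. Otherwise we would have $\|A^\top v_\alpha\|_\infty<1+4\zeta$ and

$$1-4\zeta<\langle x_\alpha,v_\alpha\rangle/h\le(1-8\zeta)(1+4\zeta),$$

which is impossible. In both cases a whole column is at least $\epsilon$. By Lemma 2, $\varphi^*\ge\epsilon$.

**Every row must be probed.** Put $\gamma=\epsilon^2/(\zeta\sigma)^2$ and $\bar n=\gamma n$. The objective entry of row $\alpha$ measures $x_\alpha$ along $\sqrt\gamma\,v_\alpha/h$ with unit noise. Define

$$\mathcal E_\alpha=\frac{\gamma}{h^2}\sum_t\|v_\alpha(w_t)\|^2 .$$

Let $\Pr_0$ and $\mathbb E_0$ refer to Gaussian $U$ with all $x_\alpha\sim\nu_0$.

Fix $\alpha$ and build a procedure for Lemma 6(b). It draws $U$ and the other $x_\beta\sim\nu_0$ itself, and runs the verifier with the unknown vector as $x_\alpha$. It rejects just before the budget $E_0$ would be exceeded. Otherwise it accepts exactly when the verifier says "safe".

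Under $\nu_1$ it accepts with probability at most $1/3+0.01$. Under $\nu_0$ it accepts with probability at least $2/3-0.01-\Pr_0(\mathcal E_\alpha>E_0)$. Lemma 6(b) forces $\Pr_0(\mathcal E_\alpha>E_0)\ge1/4$. Hence

$$\mathbb E_0\,\mathcal E_\alpha\ge ck/\log^2k\qquad\text{for every }\alpha. \tag{8}$$

**The rows compete for simulations.** Condition on all $x_\alpha$. After division by $\epsilon/\zeta$ and subtraction of known terms, row $\alpha$ reports $D_\alpha v_\alpha+\mathcal N(0,I/\gamma)$, where

$$D_\alpha^\top D_\alpha=4I+x_\alpha x_\alpha^\top/h^2\preceq5I.$$

All observations can therefore be simulated from $\omega U^\top w'+\mathcal N(0,I)$ with $\omega^2=80\gamma k/d'$, by applying a linear map and adding independent noise. Lemma 7 with $s=mk$ gives

$$\frac1m\sum_\alpha\mathbb E_0\,\mathcal E_\alpha\le\frac{C\bar n}{mkd}\Big(mk+\min\Big\{d,\frac{\bar nk}{d}\Big\}\Big)=C\Big(\frac{\bar n}{d}+\min\Big\{\frac{\bar n}{mk},\frac{\bar n^2}{md^2}\Big\}\Big). \tag{9}$$

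Compare (8) and (9). Either $\bar n\ge cdk/\log^2k$, or both $\bar n\ge cmk^2/\log^2k$ and $\bar n\ge cd\sqrt{mk}/\log k$. By (7), $\bar n\ge c\,\Phi/\log^2k$ in either case. Since $n=\bar n\zeta^2\sigma^2/\epsilon^2$ and $k\le\bar k$, the lower bound follows. ∎

*Proof of Corollary 1.* For the upper bound with $k_1\le d$, use Lemma 3 for every term in Lemma 5. Its designs do not depend on $D$ or on any observation, and $du\le d\bar k$. The design for $k_1>d$ is already non-adaptive.

For the lower bound, repeat the proof with $m^*=1$. The case of bounded $k$ is unchanged. Otherwise the environments are independent of $U$, so $\mathbb E\|U^\top w'_t\|^2\le k$. Only the term $C\bar n/d$ remains in (9), and (8) gives $\bar n\ge cd\bar k/\log^2k$. ∎
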